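# One-Point Statistics of KPZ Growth Identify Deterministic Surfaces but Not the Stationary One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the height distributions of one-dimensional KPZ growth, taken in the scaling limit, determine the initial surface. For deterministic surfaces (upper semicontinuous, with a linear upper bound) they do: the distributions at one site during any time interval fix the surface up to reflection. The droplet and the flat substrate are singled out in this way even among random surfaces with a nonrandom linear upper bound. For stationary growth the answer is negative. We construct an infinite-dimensional family of non-Brownian random surfaces whose height has exactly the stationary distribution at every point of space-time.

---

A growing interface remembers how it was prepared. In the Kardar-Parisi-Zhang (KPZ) class [1], Prähofer and Spohn [2] used the polynuclear growth (PNG) model to attach a distribution to each of three preparations. These are $\chi_2$ for the droplet, $\chi_1$ for the flat substrate, and the Baik-Rains variable $\chi_0$ [3] for stationary growth. The three laws have since served as experimental signatures of the three geometries [4]. This raises the converse question. If one of them is observed exactly, what has been learned about the initial surface?

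The forward problem is well understood. The limiting height solves a variational problem for the Airy process [5,6], and its dependence on deviations from flatness was studied in [7]. For general deterministic data, Matetski, Quastel, and Remenik [8] expressed its law through Brownian hitting probabilities. This law solves the KP equation [9], and for data bounded above it is characterized by that equation and its behavior as $t\to0$ [10]. A pathwise inverse problem, the recovery of the noise from a growth history, is solved in [11]. These results do not say whether distributions recorded at one site, at times bounded away from zero, fix the initial data. Nor do they say whether a random surface can imitate stationary growth. Föllmer, Wu, and Yor [12] constructed non-Brownian processes with Brownian marginals of any prescribed finite order, but here the imitation has to survive a nonlinear dynamics for all times.

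In this letter we answer both questions. A *profile* is an upper semicontinuous function $h:\mathbb R\to[-\infty,\infty)$, not identically $-\infty$, with $h(x)\le C(1+|x|)$ for some $C$. Its mirror image is $\check h(x)=h(-x)$. In the scaling limit of PNG, the KPZ fixed point [8,13], the height at $(x,t)$ has the distribution function

$$
F_h(s;x,t)=\mathrm{Prob}\Big\{\sup_y\Big[h(y)+t^{1/3}\mathcal A\big(t^{-2/3}(y-x)\big)-\frac{(y-x)^2}{t}\Big]\le s\Big\},\tag{1}
$$

where $\mathcal A$ is the Airy$_2$ process. A random profile is taken independent of $\mathcal A$, and (1) is averaged over it. The droplet is $h(0)=0$ with $h=-\infty$ elsewhere. The flat substrate is $h=0$. Stationary growth starts from a two-sided Brownian motion $B$ with $B(0)=0$. Brownian motions have variance $2$ per unit time unless called standard. In these three cases the height at $x=0$ is distributed as $t^{1/3}\chi_2$, $t^{1/3}\chi_1$, and $t^{1/3}\chi_0$.

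Let $\mathcal T$ be any set of positive times with an accumulation point in $(0,\infty)$. We prove three statements.

**(A)** *If two profiles satisfy $F_g(\cdot\,;0,t)=F_h(\cdot\,;0,t)$ for all $t\in\mathcal T$, then $g=h$ or $g=\check h$.*

**(B)** *Let $h=\check h$, as for the droplet and the flat substrate. Let $g$ be a random profile with $g(x)\le C(1+|x|)$ for a nonrandom $C$. If $\mathbb E F_g(\cdot\,;0,t)=F_h(\cdot\,;0,t)$ for all $t\in\mathcal T$, then $g=h$ almost surely.*

**(C)** *There is an infinite-dimensional space of bounded random variables $\Phi(B)$ such that*

$$
\mathbb E\big[\Phi(B)\,F_B(s;x,t)\big]=0\qquad\text{for all } s,x\in\mathbb R,\ t>0.\tag{2}
$$

*For $\Phi\neq0$ and small $\epsilon>0$, Wiener measure weighted by $1+\epsilon\Phi$ is therefore the law of a non-Brownian surface which has the stationary height distribution at every $(x,t)$.*

The normalization $\mathbb E\Phi=0$ follows from (2) as $s\to\infty$. The proofs of (A) and (B) treat the profile as an obstacle in an inverse scattering problem. The proof of (C) is independent of them and uses Gaussian random matrices.

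We begin with deterministic profiles. For $P=(x,u)$ and $Q=(y,v)$ let $p(P,Q)$ be the Brownian transition density from $u$ at time $x$ to $v$ at time $y$, with $p=0$ for $y\le x$. We say that $P$ is *above* $h$ if $u>h(x)$. The remaining points form the hypograph of $h$, which is closed. Split $p=G_h+N_h$ into the contributions of the paths that meet the hypograph and of those that avoid it. For $Q$ above $h$,

$$
G_h(P,Q)=\mathbb E_P\,p(Z,Q),\tag{3}
$$

where $Z$ is the first point of the hypograph reached from $P$, and the integrand is zero if there is none. Time reversal gives the corresponding formula in $P$. Above $h$, the function $G_h$ thus solves a heat equation in each argument. In particular it is analytic in $u$ and in $v$.

We also need

$$
\Psi_t(y,w)=\int\frac{d\zeta}{2\pi i}\,e^{t\zeta^3/3-y\zeta^2-w\zeta}
=t^{-1/3}e^{-2y^3/(3t^2)-yw/t}\,\mathrm{Ai}\big(t^{-1/3}(w+y^2/t)\big),
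$$

with the integral along a vertical line on which $\mathrm{Re}\,\zeta>y/t$. If $h=-\infty$ outside $(-L,L)$, the formula of [8, Sec. 4.1], see also [9, Sec. 3.1], states that $F_h(s;0,t)=\det(1-K)_{L^2(s,\infty)}$ with

$$
K(a,b)=\iint du\,dv\;\Psi_t(L,a-u)\,G_h\big((-L,u),(L,v)\big)\,\Psi_t(L,b-v).\tag{4}
$$

To remove $L$ we use a cutoff, as is customary in obstacle scattering. Let $\eta(x,u)=\eta_0(u-C\sqrt{1+x^2})$, where $\eta_0$ is smooth, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$. Choose $C$ so that $\eta=1$ near all hypographs under consideration. Define

$$
\begin{aligned}
\sigma^-(P)&=(\partial_x-\partial_u^2)\big[\eta(P)\,\Psi_t(x_1-x,a-u)\big],\\
\sigma^+(Q)&=(-\partial_y-\partial_v^2)\big[\eta(Q)\,\Psi_t(y-x_2,b-v)\big],\\
\mathcal K^h_t(x_1,a;x_2,b)&=\iint dP\,dQ\;\sigma^-(P)\,G_h(P,Q)\,\sigma^+(Q),
\end{aligned}\tag{5}
$$

and set $K^h_t(a,b)=\mathcal K^h_t(0,a;0,b)$. Since $\partial_y\Psi_t=-\partial_w^2\Psi_t$, the sources $\sigma^\pm$ are supported in the strip where $\eta$ varies. There they are combinations of $\Psi_t$ and $\partial_w\Psi_t$ with bounded coefficients.

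We first estimate (5) at fixed $t$. Put $E(z)=\exp(-\frac43t^{-1/2}z^{3/2})$ and $y_\pm=\max(\pm y,0)$. For $\mathrm{Re}\,z\ge0$ and $q,\kappa\ge0$,

$$
\mathrm{Re}\,(z+q)^{3/2}\ge \mathrm{Re}\,z^{3/2}+q^{3/2},\qquad
\tfrac23t^{-1/2}q^{3/2}\ge\kappa q-\tfrac13t\kappa^3 .
$$

The first inequality follows by integrating $\mathrm{Re}\sqrt{z+q}\ge\sqrt q$ in $q$. We take $q=w+y^2/t$ and $\kappa=2+|y|/t$, and use the bound $|\mathrm{Ai}^{(j)}(\xi)|\le C_j(1+|\xi|)^j|e^{-2\xi^{3/2}/3}|$ for $\mathrm{Re}\,\xi\ge0$. Whenever $q\ge0$ this gives

$$
|\partial_w^j\Psi_t(y,z+w)|\le C_j(1+|z|+|w|)^j\,|E(z)|^{1/2}\,|e^{-yz/t}|\;
e^{-(2+2y_+/t)w-4y_+^3/(3t^2)+Cy^2}.\tag{6}
$$

In (5) only $x<y$ contributes. Hence $|e^{(x-y)z/t}|\le1$ and $|x|,|y|\le\max(x_-,y_+)$, so the cubic terms dominate the quadratic ones. Also $G_h\le(y-x)^{-1/2}$. It follows that for some $a_0$,

$$
|K^h_t(z+a,z+b)|\le C(1+|z|)^2\,|E(z)|\,e^{-a-b},\qquad \mathrm{Re}\,z\ge0,\quad a,b\ge a_0.\tag{7}
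$$

The constants depend only on $t$ and $\eta$. Likewise every derivative of $K_t^h(a,b)$ is $O(e^{-a-b})$.

Now let $(t,x_1,x_2,a,b)$ vary in a small complex neighborhood of a real point with $t>0$. The Airy asymptotics give $|\sigma^+|\le Ce^{-cy_+^3+Cy^2}$ and $|\sigma^-|\le Ce^{-cx_-^3+Cx^2}$ with $c>0$. Therefore $\mathcal K^h_t$ is real analytic in all five variables. It inherits from $\Psi_t$ the linear equations noted in [9],

$$
\partial_t\mathcal K=-\tfrac13(\partial_a^3+\partial_b^3)\mathcal K,\qquad
\partial_{x_1}\mathcal K=-\partial_a^2\mathcal K,\qquad
\partial_{x_2}\mathcal K=\partial_b^2\mathcal K.\tag{8}
$$

For $h$ as in (4) we have $K=K_t^h$. To see this let $\psi(y,v)=\Psi_t(y,b-v)$ and let $Z$ lie in the hypograph. Integrating $p(Z,\cdot)$ against $\psi$ along the line $y=L$ gives $\psi(Z)$. Integrating it against $\sigma^+$ also gives $\psi(Z)$, by Duhamel's formula for $\eta\psi$, whose decay is ensured by (6). By (3) the line may thus be replaced by the source $\sigma^+$. Time reversal does the same on the left. The integrals converge absolutely, because $\Psi_t(L,a-u)$ decays rapidly as $u\to-\infty$ and grows at most exponentially as $u\to\infty$, where the hitting probability has Gaussian decay.

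A general profile is the increasing limit of its restrictions to compact intervals. Along this limit $G_h$ and (1) converge monotonically. By (7) and Hadamard's inequality the Fredholm series converge as well, so $F_h(s;0,t)=\det(1-K_t^h)_{L^2(s,\infty)}$ for every profile and all $s\ge a_0$.

The next step extracts from this determinant a quantity linear in $G_h$. For real $z\to\infty$,

$$
F_h(a_0+z;0,t)=1-T_h(z)+O\big(z^4E(z)^2\big),\qquad T_h(z)=\int_{a_0}^\infty K_t^h(z+a,z+a)\,da .
$$

Suppose $F_g=F_h$ at time $t$. Then $(T_h-T_g)/\big((1+z)^2E\big)$ is bounded and analytic in the right half plane, and it decays faster than any exponential on the positive axis. Such a function vanishes. Indeed, its product with $e^{Mz}$ is bounded in both quadrants by the Phragmén-Lindelöf theorem, hence bounded by its supremum on the imaginary axis, and we may let $M\to\infty$. Consequently $K_t^h(s,s)=K^g_t(s,s)$. Under the hypothesis of (A) this holds for $t\in\mathcal T$, and by analyticity for all $s$ and all $t>0$.

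Since $\eta$ is even in $x$, we have $K_t^{\check h}(a,b)=K_t^h(b,a)$. The kernel $J=K^h+K^{\check h}-K^g-K^{\check g}$ is therefore symmetric and vanishes on the diagonal. Let $J_n(t,s)=\partial_q^nJ_t(s+q,s-q)|_{q=0}$. By (8),

$$
12\,\partial_tJ_n=-\partial_s^3J_n-3\,\partial_sJ_{n+2}.
$$

We know that $J_0=J_1=0$ and that each $J_n$ tends to zero as $s\to\infty$. By induction all $J_n$ vanish, so $J=0$. The last two equations in (8) and analyticity then give $\mathcal K^h+\mathcal K^{\check h}=\mathcal K^g+\mathcal K^{\check g}$ for all values of the five variables.

We now go back to $t=0$. We claim that for fixed $x_1,x_2$ and all sufficiently large $a,b$,

$$
\lim_{t\to0}\mathcal K_t^h(x_1,a;x_2,b)=G_h\big((x_1,a),(x_2,b)\big).\tag{9}
$$

For finitely many droplets a limit of this kind is computed in [9, App. A]. In general, write $r=y-x_2$ and $w=b-v$ for $(y,v)$ in the strip. Take $b$ so large that $w\ge1$ when $|r|\le1$. For small $t$ the number $\rho=\sqrt{r^2+tw}$ is at least $3|r|/4$. On the vertical line through the saddle point $\zeta_0=(r+\rho)/t$, the exponent in $\Psi_t(r,w)$ has real part $-\zeta_0^2(2\rho-r)/3-\rho(\mathrm{Im}\,\zeta)^2$. Thus

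$$
|\Psi_t|+|\partial_w\Psi_t|\le C\big(1+|\zeta_0|+\rho^{-1/2}\big)\rho^{-1/2}e^{-2\rho\zeta_0^2/9}.
$$

For $|r|\le1$ we have $\zeta_0=w/(\rho-r)\ge1/(2\rho)$, and for $r>0$ we have $\zeta_0\ge r/t$. Hence $|\sigma^+|\le Ce^{-cy_+^3}$ uniformly for small $t$, and $\sigma^+\to0$ where $r>0$. For $r<0$ we integrate along the imaginary axis and find that $\Psi_t$ and $\partial_w\Psi_t$ converge to the heat kernel and its derivative. So $\sigma^+$ tends almost everywhere to $(-\partial_y-\partial_v^2)[\eta\,p(\cdot,(x_2,b))]$, and similarly for $\sigma^-$. Dominated convergence, Duhamel's formula, and (3) prove (9).

By analyticity in the heights we arrive at

$$
N_h+N_{\check h}=N_g+N_{\check g}\tag{10}
$$

for all $P,Q$ above the four profiles. All bounds were uniform in the profile. In the situation of (B) the same argument therefore gives (10) with the right side averaged, for $P,Q$ above any profile that almost surely dominates all four.

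To separate the terms in (10) we move $P$ onto the highest obstacle. Profiles may be very irregular, so we let a Brownian path choose the point.

*Let $f_1,\dots,f_m$ be profiles with maximum $H$, and let $S$ be a set of points above $H$. Suppose $\sum_i c_iN_{f_i}(P,Q)=0$ for all $P$ above $H$ and all $Q\in S$. If $H(x_0)>-\infty$, then arbitrarily close to $(x_0,H(x_0))$ there is a point $P^*$ in the hypograph of $H$ such that*

$$
\sum_{i:\ P^*\text{ above }f_i}c_iN_{f_i}(P^*,Q)=0\qquad\text{for all $Q\in S$ strictly to the right of }P^*.\tag{11}
$$

For the proof, start a Brownian motion $\beta$ above $H$, slightly to the left of $x_0$ and slightly higher than $H(x_0)$. Let $\tau_i$ be its hitting time of the hypograph of $f_i$, let $\tau=\min_i\tau_i$, and set $P^*=(\tau,\beta(\tau))$. With positive probability $P^*$ is as close to $(x_0,H(x_0))$ as required. For fixed $Q=(y,v)$, the process $N_{f_i}((x,\beta(x)),Q)\,\mathbf 1\{x<\tau_i\}$, $x<y$, is a right-continuous martingale in the Brownian filtration. It is therefore almost surely continuous. The linear combination vanishes before $\tau$, hence also at $\tau$ if $\tau<y$. A countable dense subset of $S$ and continuity in $Q$ complete the proof. The mirror statement, with $P$ and $Q$ exchanged, holds as well.

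A first consequence is a version of Schiffer's uniqueness argument for obstacles [14]:

*If $N_f(P,Q)=N_{f'}(P,Q)$ for a single $P$ and all $Q$, both above $f$ and $f'$, then $f=f'$ strictly to the right of $P$.*

Suppose instead that $f(y)>f'(y)$ at some $y$ to the right of $P$. The mirror form of (11) yields a point $Q^*$ near $(y,f(y))$, above $f'$, with $N_{f'}(P,Q^*)=0$. This is impossible, since a bridge between two points above $f'$ avoids its hypograph with positive probability.

We can now prove (A). Write (10) as $N_{f_1}+N_{f_2}=N_{f_3}+N_{f_4}$. If the four profiles coincide we are done. Otherwise apply (11) at a point $x_0$ where their values are not all equal. For $P^*$ close enough, every profile with $f_i(x_0)<H(x_0)$ survives in (11), and at least one profile drops out. By analyticity (11) holds for $Q$ above the survivors. As $Q$ approaches $P^*$ horizontally, $N_{f_i}/p\to1$ for each survivor. The two sides must then have equally many survivors, and so exactly one each. Call them $f_2$ and $f_4$.

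At the abscissa $x^*$ of $P^*$, both $f_1$ and $f_3$ strictly exceed $f_2$ and $f_4$. We repeat the argument with $x_0=x^*$. Three survivors are impossible, so $f_1(x^*)=f_3(x^*)$, and the survivors are again $f_2,f_4$. Schiffer's argument, applied at points arbitrarily close to $x^*$, gives $f_2=f_4$ on $(x^*,\infty)$. Its mirror image gives the same on $(-\infty,x^*)$. Then $N_{f_1}=N_{f_3}$ whenever $P$ and $Q$ lie on the same side of $x^*$, which implies $f_1=f_3$ on both sides. Thus $f_1=f_3$ everywhere. Finally $N_{f_2}=N_{f_4}$ gives $f_2=f_4$ everywhere. Hence $\{g,\check g\}=\{h,\check h\}$, which is (A).

For (B), let $g'$ be $g$ or $\check g$ according to an independent fair coin. Let $H$ be the smallest upper semicontinuous function which dominates $h$ and, almost surely, $g'$. Then $\mathbb EG_{g'}=G_h$ above $H$.

Suppose $H(x_0)>h(x_0)$. For some $\delta>0$ we have $h<H(x_0)-3\delta$ and $H<H(x_0)+\delta$ on an interval around $x_0$. With positive probability $g'$ exceeds $H(x_0)-\delta$ somewhere in the middle third of this interval. For each small $\ell$ it therefore does so with probability at least $c\ell$ in some subinterval of length $\ell$. Place $P$ and $Q$ at height $H(x_0)+\delta$, at distance $\ell$ on either side of that subinterval. The Gaussian marginals of the bridge and the reflection principle give

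$$
\mathbb EG_{g'}/p\ge e^{-(3/2+o(1))\delta^2/\ell},\qquad G_h/p\le e^{-3\delta^2/\ell},
$$

which is a contradiction as $\ell\to0$. So $g'\le h$ and $G_{g'}\le G_h$ almost surely. Equality of the expectations forces $G_{g'}=G_h$, and Schiffer's argument gives $g'=h$. This proves (B).

We turn to stationary growth. In (1) the path $-B$ has to stay above the top line of a system of nonintersecting paths. We weight $B$ by the probability that further paths stay above $-B$, which preserves the nonintersecting structure. The added paths resemble the outliers of [15]. Their starting points supply more variables than the matrix ensemble has effective parameters, and this surplus will produce linear relations.

Let $k=13$. For $0<u_1<\dots<u_k$ and $y\ge0$ set

$$
X_0(y)=-B(y),\qquad X_j(y)=u_j+\beta_j(y)+2jy,\quad j=1,\dots,k,
$$

where the $\beta_j$ are independent Brownian motions starting from zero. For a smooth function $\mu$ with compact support in this chamber define

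$$
\Phi_u(B)=\mathrm{Prob}\{X_0<X_1<\dots<X_k\text{ on }[0,\infty)\mid B\},\qquad
\Phi(B)=\int du\,\mu(u)\,\Phi_u(B).\tag{12}
$$

Clearly $|\Phi|\le\int|\mu|$. We will find $\mu\ne0$ for which (2) holds, and then show that $\mu\mapsto\Phi$ is injective.

We first replace the Airy process by its matrix approximation. Consider $n\ge3$ nonintersecting Brownian motions (Dyson's Brownian motion) which start from a common point $m$ at time $-T<0$ and have a common drift $-2c<0$. Let $\Lambda$ be the top path and put

$$
W(u)=\mathbb E\big[\Phi_u(B)\,\mathbf 1\{B+\Lambda<0\text{ on }[-T,\infty)\}\big].
$$

The key fact is the following.

*There is an infinite-dimensional space of functions $\mu$ such that $\int\mu W\,du=0$ simultaneously for all $n,m,T,c$.*

To prove it we compute $W$. The positions $\xi_1<\dots<\xi_n$ at time $0$ have the GUE density, proportional to $\Delta(\xi)^2\prod_i\omega(\xi_i)$, where $\Delta$ is the Vandermonde determinant and $\omega$ is a Gaussian. Only $\xi_n<0$ contributes to $W$. Given $\xi$, positive and negative times are independent.

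For positive times add $2cy$ to all paths. Then $X_j$ has drift $2w_j$ with $w_j=c+j$, and we put $u_0=0$. Let $D(\xi,u)$ be the determinant with columns $1,x,\dots,x^{n-1},e^{w_0x},\dots,e^{w_kx}$, evaluated at $x=\xi_1,\dots,\xi_n,u_0,\dots,u_k$. The probability of no collision is

$$
R=e^{-\sum_jw_ju_j}\,D(\xi,u)/\Delta(\xi).\tag{13}
$$

This is the confluent form of the formula $\det(e^{v_jx_i})\,e^{-\sum_iv_ix_i}$ for the probability that Brownian motions with ordered starting points $x_i$ and ordered drifts $2v_i$ never meet [16]. In detail, that formula exhibits $R$ as a limit of conditional probabilities, so $0\le R\le1$. Both $D$ and $\Delta(\xi)e^{\sum w_ju_j}$ are eigenfunctions of the Laplacian with eigenvalue $\sum_jw_j^2$. Hence $R$ is a bounded martingale up to the first collision, where it vanishes. If there is no collision then $R\to1$, because $\xi(y)=o(y)$ and $X_j(y)\sim2w_jy$.

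For negative times, condition on $-B(-T)=m+2T\nu$, where necessarily $\nu>0$. By the Karlin-McGregor formula [16] the resulting bridge avoids the $n$ others with probability $D_\nu(\xi)/\Delta(\xi)$. Here $D_\nu$ has columns $1,\dots,x^{n-1},e^{\nu x}$, evaluated at $\xi_1,\dots,\xi_n,0$. The Vandermonde factors cancel against the GUE density. Thus $W$ is a positive mixture, over $\nu$, of the functions

$$
W_\nu(u)=e^{-\sum_jw_ju_j}\int_{\xi_1<\dots<\xi_n<0}D(\xi,u)\,D_\nu(\xi)\prod_i\omega(\xi_i)\,d\xi .
$$

Let $p_0,p_1,\dots$ be the orthonormal polynomials for $\langle f,f'\rangle=\int_{-\infty}^0ff'\omega$. Subtract from $e^{w_jx}$ and $e^{\nu x}$ their projections onto the polynomials of degree less than $n$, and call the results $e_j$ and $e_*$. Put $\varkappa(x)=\sum_{l<n}p_l(x)p_l(0)$. Up to constant factors we may use $p_0,\dots,p_{n-1}$ and the $e_j$ as the columns of $D$, and $p_0,\dots,p_{n-1},e_*$ as those of $D_\nu$. Expanding $D_\nu$ along its last row and applying Andréief's identity gives a bordered Gram determinant with an $n\times n$ identity block. Eliminating this block leaves

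$$
W_\nu(u)=\mathrm{const}\cdot e^{-\sum_jw_ju_j}
\det\begin{pmatrix}
\langle e_*,e_0\rangle&\cdots&\langle e_*,e_k\rangle&e_*(0)\\
e_0(u_0)&\cdots&e_k(u_0)&-\varkappa(u_0)\\
\vdots&&\vdots&\vdots\\
e_0(u_k)&\cdots&e_k(u_k)&-\varkappa(u_k)
\end{pmatrix}.\tag{14}
$$

The entries of (14) satisfy differential equations whose size does not grow with $n$, by the classical argument for semiclassical weights [17]. Suppose $f$ is one of the $p_l$ or $e_j$, and is orthogonal to the polynomials of degree less than $r$. Since $\omega'/\omega$ is linear,

$$
\langle x(f'-wf),q\rangle=-\big\langle f,\,(xq)'+(w+\omega'/\omega)xq\big\rangle=0
$$

for every constant $w$ and every polynomial $q$ of degree at most $r-3$. The factor $x$ removes the boundary term. It follows that the polynomials $xp_n'$ and $x(e_j'-w_je_j)$ lie in the span of $p_n,p_{n-1},p_{n-2}$, and that $xp_{n-1}'$ lies in the span of $p_{n-1},p_{n-2},p_{n-3}$. By the Christoffel-Darboux formula, $x\varkappa$ lies in the span of $p_n,p_{n-1}$.

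We eliminate $p_{n-2}$ and $p_{n-3}$ by the three-term recurrence. With $\pi=e^{-cx}(p_n,p_{n-1})^{\mathsf T}$, $\tilde e_j=e^{-cx}e_j$, and $\tilde\varkappa=e^{-cx}\varkappa$, the result is

$$
\begin{aligned}
x\pi'&=(A_0+A_1x+A_2x^2)\,\pi,\\
x(\tilde e_j'-j\tilde e_j)&=\alpha_{j1}\pi_1+(\alpha_{j2}+\alpha_{j3}x)\,\pi_2,\\
x\tilde\varkappa&=\alpha_4\pi_1+\alpha_5\pi_2,
\end{aligned}\tag{15}
$$

with constant $2\times2$ matrices $A_i$ and constants $\alpha$.

The constants $\alpha$ can be absorbed into the unknowns, because each multiple $\alpha\pi$ again solves the first equation. Collect the $\tilde e_j$, $\tilde\varkappa$, and all the pairs $\alpha\pi$ into a vector $\varphi$, whose length $N$ depends only on $k$. Then on $x>0$,

$$
\varphi'(x)=M(x,\theta)\,\varphi(x),\qquad\theta=(A_0,A_1,A_2)\in\mathbb R^{12}.\tag{16}
$$

Here $M$ is a fixed matrix function, rational in $x$ and affine in $\theta$. The parameters $n,m,T,c$ enter the equation only through the twelve numbers $\theta$. By (14), the function $e^{\sum_jju_j}W_\nu(u)$ is a linear combination, with coefficients independent of $u$, of the components of $\varphi^\otimes=\varphi(u_1)\otimes\dots\otimes\varphi(u_k)$.

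We remove $\theta$ by a dimension count of the kind used for holonomic functions [18]. For a multi-index $\gamma$, repeated use of (16) gives $\partial_u^\gamma\varphi^\otimes=M_\gamma(u,\theta)\varphi^\otimes$. The matrix $M_\gamma$ is rational in $u$ and polynomial of degree at most $|\gamma|$ in $\theta$. Consider the condition

$$
\sum_{|\gamma|\le r}c_\gamma(u)\,M_\gamma(u,\theta)=0\quad\text{identically in }\theta .
$$

This is a homogeneous linear system over the field of rational functions of $u$. It has $\binom{r+13}{13}$ unknowns and at most $N^{2k}\binom{r+12}{12}$ equations. For large $r$ it has a nonzero solution, which we may take to be polynomial.

The operator $\mathcal L=\sum_\gamma c_\gamma\partial_u^\gamma$ then annihilates $e^{\sum ju_j}W_\nu$ for all values of the parameters. Let $\mathcal L^*$ be its formal adjoint. For any test function $\phi$ on the chamber, integration by parts shows that

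$$
\mu=e^{\sum_jju_j}\,\mathcal L^*\phi\tag{17}
$$

is orthogonal to every $W_\nu$, and so to every $W$. The operator $\mathcal L^*$ is nonzero with polynomial coefficients, so it does not vanish identically on any open set. Test functions with disjoint supports thus give infinitely many independent $\mu$. This proves the key fact.

Since $\mu$ does not depend on $n$, no asymptotic analysis of (14) is needed. Let $\lambda_n$ be the top path of $n$ nonintersecting standard Brownian motions started at the origin, and set

$$
\Lambda_n(y)=n^{1/6}\lambda_n(\tau)-n^{2/3}(1+\tau),\qquad\tau=1+2yn^{-1/3}\ge0 .
$$

We use two known facts. First, $\Lambda_n$ converges in law to $\mathcal A(y)-y^2$, uniformly on compact sets [19,20]. Second, by [20, Prop. 4.3] there is an absolute constant $C$ such that, for $b>0$, with probability at least $1-Ce^{-b^{3/2}/C}$,

$$
\lambda_n(\tau)\le2\sqrt{n\tau}+\sqrt\tau\,n^{-1/6}\big[b+C\log^{2/3}(1+n^{1/3}|\log\tau|)\big]\qquad\text{for all }\tau>0 .
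$$

On this event $\Lambda_n(y)\le-y^2/(1+|y|)+C_b(1+|y|)^{3/4}$, uniformly in $n$. Since $B(y)=o(|y|)$, the maximizer in

$$
S_n=\sup_y\big[B(y)+t^{1/3}\Lambda_n\big(t^{-2/3}(y-x)\big)\big]
$$

is tight. Given $B$, the law of $S_n$ therefore converges to $F_B(\cdot\,;x,t)$. For large $n$ the process $t^{1/3}\Lambda_n(t^{-2/3}(y-x))-s$ is one of the processes $\Lambda$ considered above. Hence $\mathbb E[\Phi(B)\mathbf 1\{S_n<s\}]=0$ for all $s$. As $\Phi$ is bounded, (2) follows.

It remains to show that $\Phi=0$ implies $\mu=0$. We use induction on $k$, allowing $X_0$ any starting point below the support of $\mu$ and allowing any strictly increasing drifts. Define a finite signed measure on paths by

$$
\Sigma(\cdot)=\int du\,\mu(u)\,\mathrm{Prob}\{X_1\in\cdot\,,\ X_1<\dots<X_k\}.
$$

If $\Phi=0$, then $\Sigma\{X_1>X_0\}=0$ for almost every $X_0$. By the Cameron-Martin theorem the same holds with $X_0+f$ in place of $X_0$, for each $f\in C_c^\infty(0,\infty)$. We average over $X_0$. The signed law of $Y=X_1-X_0$ then gives mass zero to every set $\{Y>f\}$.

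Fix positive times $y_i$ and levels $r_i$, finitely many. Choose a sequence of functions $f$ with $f(y_i)=r_i$, with $f\le r_i$ on fixed disjoint neighborhoods of the $y_i$, and with $f\le0$ elsewhere. Let the sequence tend to $-\infty$ locally uniformly on $(0,\infty)\setminus\{y_i\}$. The path $Y$ is continuous, starts at a positive value, and tends to $+\infty$. The indicators of $\{Y>f\}$ therefore converge to that of $\{Y(y_i)>r_i\text{ for all }i\}$. So all finite-dimensional marginals of the signed law of $Y$ vanish. They are Gaussian convolutions of the marginals of $\Sigma$, and Fourier transformation gives $\Sigma=0$.

With respect to $du_1$ and the law of $X_1$, the measure $\Sigma$ has the density

$$
\int du_2\cdots du_k\,\mu(u)\,\mathrm{Prob}\{X_1<\dots<X_k\mid X_1\},
$$

which must vanish almost everywhere. For $k=1$ this says $\mu=0$. For $k>1$ it is the hypothesis with one path fewer, for almost every $u_1$. This completes the induction and the proof of (C).

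In conclusion, the three universal distributions differ in what they certify. Observed at one site during a time interval, $t^{1/3}\chi_2$ identifies the droplet and $t^{1/3}\chi_1$ the flat substrate, within the class of (B). Every other deterministic profile is fixed up to reflection among deterministic profiles. In contrast, $t^{1/3}\chi_0$ does not identify Brownian initial data, even together with the stationary one-point laws at all other sites and times. Our argument for (A) uses infinitely many observation times and exact knowledge of the distributions, and it gives no stability estimate. We also leave open whether the surfaces in (C) can be chosen self-similar, or can be made to reproduce the joint law of any prescribed number of heights.
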